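\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}

\title{Gaussian Interpolation on Random Periodic Designs:\\
Near-Minimax Rates in Dimension Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation with the Gaussian kernel saturates when the lengthscale is short
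and can become unstable when it is long. We show that a random design leaves
room between these two failures. We work on the torus of dimension \(d\geq2\),
with \(N\) noiseless observations at mean spacing \(h\). The design is either a
grid with independent jitter of fixed relative amplitude, or a uniform sample
with near-duplicates removed. For lengthscales between the orders \(h\) and
\(h\sqrt{\log N}\) that do not exceed the target lengthscale, we determine the
worst-case \(L^2\) error over a Sobolev class up to a factor
\(N^\varepsilon\), with high probability. An explicit lengthscale attains the
minimax rate up to this factor, for every smoothness \(\beta>d/2\) and without
regularization. Randomness is needed: under small adversarial jitter, the best
order over all lengthscales is exactly \(2\beta/(d+1)\). The main ingredient is
a probabilistic converse to Landau's density theorem. For \(d\geq2\), these
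designs sample any fixed Jordan measurable spectrum of subcritical volume, and
interpolate from any such spectrum of supercritical volume, with stability
constants \(N^{o(1)}\).
\end{abstract}

\section{Introduction}\label{sec:introduction}

Kernel interpolation has one tuning parameter, the lengthscale \(\rho\). For
the Mat\'ern kernel of Sobolev order \(\tau\), Sanz-Alonso
\cite[Thm.~3.2]{sanzalonso} determined its effect on the torus. Suppose that
the target has radius \(A\), lengthscale \(\ell\), and smoothness
\(d/2<\beta\leq2\tau\), and that the design is quasi-uniform with spacing
\(h\leq\min\{\ell,\rho\}\). Then the worst-case \(L^2\) error has order
\(A\max\{(h/\ell)^\beta,(h/\rho)^{2\tau}\}\). Every sufficiently long
lengthscale is therefore minimax.

The Gaussian kernel is the usual choice in practice, and it has no built-in
limit on smoothness. However, the Mat\'ern argument does not apply to it. That
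argument uses two bandwidths of order \(h^{-1}\): one below which the design
determines trigonometric polynomials, and one above which trigonometric
polynomials fit arbitrary data. For a Mat\'ern kernel, the ratio of the two
bandwidths affects only constants. For the Gaussian kernel, it enters the
convergence exponent. To recover the minimax exponent in this way, both
bandwidths must approach the radius \(K_N\) of the ball of volume \(N\). In
dimension \(d\geq2\), even the regular grid does not have this property.

We prove that random designs have it. Let \(d\geq2\) and \(h=N^{-1/d}\).
Consider a randomly jittered grid, or a uniform sample with near-duplicates
removed, and the periodized kernel \(\exp(-|x|^2/(4\rho^2))\). Informally, for
\(h\lesssim\rho\lesssim h\sqrt{\log N}\) and \(h,\rho\leq\ell\), the worst-case
interpolation error is, with high probability,
\begin{equation}\label{eq:intro-law}
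 A\max\bigl\{(h/\ell)^\beta,\ \exp(-(2\pi\rho K_N)^2)\bigr\}
 \quad\text{up to a factor }N^{\varepsilon}.
\end{equation}
The first term is the minimax error, and the second is the cost of a short
kernel. The constant inside the exponential is exact, and it depends on the
design only through the number of points.

\subsection{Contributions and proof ideas}

Section~\ref{sec:main-results} contains three theorems, all for \(d\geq2\).
Theorem~\ref{thm:density} shows that density alone decides, up to
subpolynomial constants, which spectra a random design can sample and from
which spectra its separated subsets can interpolate. Theorem~\ref{thm:kernel} is
the precise form of \eqref{eq:intro-law}; it covers all kernels with spectrum
\(\exp(-|\omega|^p)\), \(p>0\). Theorem~\ref{thm:adversarial} gives the exact,
slower rate when a small jitter is chosen by an adversary.

Most of the work goes into Theorem~\ref{thm:density}. We localize to cubes
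containing polylogarithmically many points. A determinant estimate shows that
the local Fourier matrix has full numerical rank apart from a small proportion
of directions. The difficulty is to remove the remaining directions in all
cubes at once.

For sampling, we hold some points in reserve. They show that a function with
tiny samples is exponentially small on a fixed proportion of an annulus. If
this happens on too many dyadic annuli around a maximum point, the logarithmic
integral of the function becomes too large for its bandwidth.

For interpolation, we hold some bandwidth in reserve. It turns one approximate
linear dependency among \(n\) points into order \(n\) independent ones. The rank
estimate then excludes dependencies with large support. A dependency with small
support would force many independent points close to the zero set of a
polynomial of low degree. When \(d\geq2\), this event is rare enough for a union
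bound over all supports and cubes.

\subsection{Relation to prior work}

The target class, the two-term form of the error, and the source argument in
Lemma~\ref{lem:deterministic} come from \cite{sanzalonso}. The use of
band-limited interpolants for targets outside the native space is due to
Narcowich, Ward, and Wendland \cite{nww}. Wenzel and Santin
\cite{wenzelsantin} analyze the optimal shape parameter for finitely smooth
kernels and leave infinitely smooth kernels open.

Gaussian interpolation is known to have the full Sobolev order on exact grids
\cite{hmnw}, and on scaled Riesz-basis sequences in one dimension \cite{hamm}.
In higher dimensions, Bailey, Schlumprecht, and Sivakumar \cite{bss} recover
band-limited functions, assuming that the design gives a Riesz basis for a
convex body close to a ball. Theorem~\ref{thm:density} supplies a substitute for
such an assumption. The instability of flat kernels has been studied as a Runge
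phenomenon \cite{plattedriscoll,fornbergzuev}. Random points are known to be
nearly optimal for Sobolev approximation when the algorithm may be chosen
freely \cite{kriegsonnleitner}. We are not aware of an earlier near-minimax
bound for Gaussian interpolation on random designs with \(d\geq2\).

Landau \cite{landau} proved that the volume of a spectrum bounds the density of
its sampling and interpolation sets. For \(d\geq2\) these necessary conditions
are not sufficient, even for balls. Special sets for which density is
sufficient were constructed by Olevskii and Ulanovskii \cite{ou} and by Matei
and Meyer \cite{mateimeyer}. For independent uniform points, the standard
stability results \cite{bassgrochenig,cdl} require at least logarithmic
oversampling. Nearly minimal oversampling is possible with dependent points
adapted to the space \cite{dolbeaultchkifa}. In Theorem~\ref{thm:density} the
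points are independent and are not adapted to the spectrum, and any fixed
oversampling factor above one is allowed.

The proofs use Mahler's inequality \cite{mahler}, a Remez-type lemma of
Kovrijkine \cite{kovrijkine}, and the sample compression idea from learning
theory \cite{floydwarmuth}.

\subsection{Organization}

Section~\ref{sec:setting} introduces the kernels, targets, and designs. The
theorems are stated in Section~\ref{sec:main-results} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:discussion} describes what they do
and do not cover.

\section{Model and assumptions}\label{sec:setting}

\subsection{Observations and kernel interpolation}

Let \(\T^d=(\R/\Z)^d\) and \(e_k(x)=e^{2\pi ik\cdot x}\), and write
\(\widehat u_k\) for Fourier coefficients. Fix \(p>0\). For \(\rho>0\), put
\[
 t_\rho(K):=(2\pi\rho K)^p,\qquad
 \Phi_\rho:=\sum_{k\in\Z^d}e^{-t_\rho(|k|)}e_k,\qquad
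 \norm u_\rho^2:=\sum_{k\in\Z^d}e^{t_\rho(|k|)}|\widehat u_k|^2 .
\]
Up to a constant factor, \(\Phi_\rho\) is the periodization of the Gaussian
\(\exp(-|x|^2/(4\rho^2))\) when \(p=2\), and of the inverse multiquadric
\((\rho^2+|x|^2)^{-(d+1)/2}\) when \(p=1\). We write \(\cT_\rho\) for
convolution with \(\Phi_\rho\).

We observe \(f\) without noise on a finite set \(X\subset\T^d\). Its
interpolant \(\cI_{\rho,X}f\) is the linear combination of the translates
\(\Phi_\rho(\cdot-x)\), \(x\in X\), that agrees with \(f\) on \(X\). It
minimizes \(\norm\cdot_\rho\) among all interpolants. If
\(\norm u_\rho<\infty\), then \(u-\cI_{\rho,X}u\) is the orthogonal projection
of \(u\), for this norm, onto the functions vanishing on \(X\).

\subsection{Target class and design geometry}

For \(\beta>d/2\), \(A>0\), and \(0<\ell\leq1\), the class
\(\cF_\beta(A,\ell)\) of \cite{sanzalonso} consists of the real functions with
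\(\sum_k(1+(2\pi\ell|k|)^2)^\beta|\widehat f_k|^2\leq A^2\). We study
\[
 \cE(\rho,X):=\sup_{f\in\cF_\beta(A,\ell)}\norm{f-\cI_{\rho,X}f}_2 .
\]
Throughout,
\[
 h:=N^{-1/d},\qquad \Lambda:=\log N,\qquad a_0:=\Lambda^{3/5},\qquad
 \norm v_N^2:=N^{-1}\sum_j|v_j|^2 .
\]
We keep the factor \(N^{-1}\) when some points have been removed. A set is
\emph{\(qh\)-separated} if its points are at mutual distance at least \(qh\).
Cubes are parallel to the axes, and are half-open when used for counting. Our
two main designs are the following.
\begin{itemize}
\item[(J)] \emph{Jittered grid.} Here \(N=n^d\) and \(x_j=(j+u_j)/n\) for
\(j\in\{0,\ldots,n-1\}^d\). The \(u_j\) are independent and uniform on
\([-\delta,\delta]^d\), where \(0<\delta<1/2\) is fixed.
\item[(U)] \emph{Uniform sample without near-duplicates.} Draw
\(x_1,\ldots,x_N\) independently and uniformly. Remove \(x_j\) if it lies
within distance \(qh\) of some \(x_i\) with \(i<j\), where \(q>0\) is fixed.
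\end{itemize}
Design (J) is the multivariate version of the scattered design in the
experiments of \cite{sanzalonso}. We treat both designs through one model.

A random design is \emph{regular with parameters} \((D_-,D_+,H)\) if
\(x_1,\ldots,x_N\) are independent, \(x_j\) is uniform on
\(y_j+[-\delta h,\delta h]^d\) for deterministic centers \(y_j\) and some
\(0<\delta\leq a_0\), and the following conditions hold.
\begin{itemize}
\item[(R1)] The sum of the densities of the \(x_j\) is at most \(HN\).
\item[(R2)] For \(a_0\leq a\leq2a_0\), every cube of side \(ah\) contains
between \(D_-a^d\) and \(D_+a^d\) centers, counted with multiplicity.
\end{itemize}
A \emph{spectrum} is a bounded Jordan measurable set \(\Omega\subset\R^d\) of
positive volume \(|\Omega|\). We put
\[
 V(\Omega):=\operatorname{span}_{\C}\{e_k:hk\in\Omega\},
\]
so that \(\dim V(\Omega)=(|\Omega|+o(1))N\).

Constants \(c,C>0\), and those implicit in \(\lesssim\) and \(\asymp\), depend
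only on the parameters fixed in the statement being proved. They never depend
on \(N,A,\ell,\rho\), or the centers.

\section{Main results}\label{sec:main-results}

We begin with the density theorem, which does not involve a kernel. We then
give its consequence for kernel interpolation, and finally show that this
consequence fails without randomness.

\subsection{Sampling and interpolation near the critical density}

\begin{theorem}[Random converse to Landau's theorem]\label{thm:density}
Fix \(d\geq2\), positive numbers \(D_-,D_+,H,q\), and a spectrum \(\Omega\).
There are \(\kappa,C,N_0>0\), with \(\kappa\) independent of \(q\), such that
the following holds. Let \(X\) be a regular random design with parameters
\((D_-,D_+,H)\) and \(N\geq N_0\), and put
\[
 B_N:=\exp\bigl(C(\log N)^{5/6}\bigr).
\]
\begin{itemize}
\item[(i)] Suppose that \(|\Omega|<D_-\). With probability at least
\(1-N^{-2}\), every \(X'\subset X\) that omits at most \(\kappa a_0^d\) points
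from each cube of side \(a_0h\) satisfies
\begin{equation}\label{eq:S}
 \norm u_2\leq B_N\norm{u|_{X'}}_N\qquad\text{for all }u\in V(\Omega).
\end{equation}
\item[(ii)] Suppose that \(|\Omega|>D_+\). With probability at least
\(1-N^{-2}\), for every \(qh\)-separated \(X'\subset X\) and every
\(v\in\C^{X'}\), there is \(u\in V(\Omega)\) with
\begin{equation}\label{eq:I}
 u|_{X'}=v,\qquad\norm u_2\leq B_N\norm v_N .
\end{equation}
\end{itemize}
\end{theorem}

For jittered grids, and for uniform samples after conditioning, \(D_\pm\) can
be taken arbitrarily close to one; see Lemma~\ref{lem:designs}. The resulting
threshold \(|\Omega|=1\) is optimal by a dimension count. Part (i) applies to
the full uniform sample, with no points removed. Thus, for fixed \(\Omega\) and
\(d\geq2\), any fixed oversampling factor above one makes least squares in
\(V(\Omega)\) stable up to a factor \(N^{o(1)}\).

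\subsection{The error law for Gaussian interpolation}

Recall that \(K_N\) is the radius of the Euclidean ball of volume \(N\).

\begin{theorem}[Target and kernel resolution on random designs]
\label{thm:kernel}
Fix \(d\geq2\), \(p>0\), \(\beta>d/2\), and \(\varepsilon,C_0>0\). There is
\(q_0>0\) with the following property. Let \(X\) be the design \textup{(J)}
with any fixed \(\delta\), or the design \textup{(U)} with any fixed
\(q\leq q_0\). For all sufficiently large \(N\), with probability at least
\(1-N^{-1}\),
\begin{equation}\label{eq:kernel-law}
 N^{-\varepsilon}\leq
 \frac{\cE(\rho,X)}{A\max\{(h/\ell)^\beta,\ e^{-t_\rho(K_N)}\}}
 \leq N^{\varepsilon}
\end{equation}
simultaneously for all \(A>0\), \(h\leq\ell\leq1\), and \(\rho\leq\ell\) with
\(2\leq t_\rho(K_N)\leq C_0\log N\).
\end{theorem}

No method based on \(N\) function values has worst-case error below
\(cA(h/\ell)^\beta\). For small \(h/\ell\), the theorem therefore shows that
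interpolation with
\begin{equation}\label{eq:rho-star}
 \rho_\star:=\frac{(\beta\log(\ell/h))^{1/p}}{2\pi K_N}
\end{equation}
is minimax up to a factor \(N^\varepsilon\). The same is true for any fixed
multiple of \(\rho_\star\) larger than one. For fixed \(\ell\), a fixed multiple
smaller than one loses a power of \(N\). For the Gaussian kernel in the plane,
the kernel term is \(\exp(-4\pi N\rho^2)\).

\subsection{Adversarial jitter}

Let \(\mathcal X_{n,\delta}\) be the set of all possible outcomes of (J). These
are the designs \(x_j=(j+u_j)/n\) with \(\norm{u_j}_\infty\leq\delta\).

\begin{theorem}[Exact rate under worst-case jitter]\label{thm:adversarial}
Fix \(d\geq2\), \(p>0\), \(\beta>d/2\), and \(0<\delta\leq1/(8d)\). There is
\(c>0\) such that, for even \(n\) with \(h=1/n\leq c\ell\),
\[
 \sup_{X\in\mathcal X_{n,\delta}}\ \inf_{\rho>0}\cE(\rho,X)
 \asymp A(h/\ell)^{2\beta/(1+d^{p/2})}.
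\]
\end{theorem}

For the Gaussian kernel the exponent is \(2\beta/(d+1)\), however small
\(\delta\) is. Designs with almost the same fill distance and separation can
thus have very different rates. This cannot happen for Mat\'ern kernels in the
setting of \cite{sanzalonso}.

\section{Proofs of the main results}\label{sec:proofs}

The table lists the tools behind each statement.
\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Result & Ingredients\\
\midrule
Theorem~\ref{thm:density}(i) & numerical rank; reserve points; logarithmic integral\\
Theorem~\ref{thm:density}(ii) & numerical rank; reserve bandwidth; low-degree zero sets\\
Theorem~\ref{thm:kernel} & source estimate; interpolation from an annulus\\
Theorem~\ref{thm:adversarial} & cube spectrum; checkerboard perturbation\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Preliminary estimates}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:proof-interpolation}, \(N\) is large. We
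dilate the torus by \(L=1/h\) and extend points and functions periodically to
\(\R^d\). Then \(V(\Omega)\) is spanned by the functions
\(e^{2\pi i\xi\cdot x}\) with \(\xi\in\Omega\cap L^{-1}\Z^d\). Up to the common
factor \(N\), the squared norms in \eqref{eq:S} and \eqref{eq:I} become the
integral over one period and the unweighted sum over the points.

The sum of the densities is now at most \(H\). Hence \((2\delta)^d\geq1/H\).
Also, by the arithmetic--geometric mean inequality, a fixed set \(E\) and a
fixed index set \(T\) satisfy
\begin{equation}\label{eq:amgm}
 \Pr(x_j\in E\text{ for all }j\in T)\leq(H|E|/|T|)^{|T|}.
\end{equation}

Put \(r_0:=\Lambda^{5/6}\) and \(s:=\exp(-\Lambda^{2/3})\). Fix a net of
\(O(N)\) points per period such that every point is within distance one of the
net. A \emph{local cube} \(Q\) has its center \(x_Q\) in the net and side
\(r\in[r_0,r_0\log\Lambda]\). Constants will not depend on \(Q\). We divide
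\(Q\) into subcubes \(Q'\) of a common side \(a\in[a_0,2a_0]\), and put
\(J(Q):=\{j:y_j\in Q\}\). Then \(|J(Q)|\leq D_+r^d\), and
\begin{equation}\label{eq:inside}
 \norm{x_j-x_Q}_\infty\leq3r/4\quad(j\in J(Q)),\qquad
 \norm{x_j-x_Q}_\infty\geq r/4\quad(j\notin J(Q)).
\end{equation}
An event is \emph{likely} if it fails with probability \(O(N^{-4})\). Each
proof intersects \(O(N)\) likely events, so its total failure probability is
below \(N^{-2}\).

For a spectrum \(\Omega\), let \(V_r(\Omega)\) be the span of
\(e^{2\pi i\xi\cdot x}\), \(\xi\in\Omega\cap r^{-1}\Z^d\), with the norm
\(\norm\cdot_Q\) of \(L^2(Q)\). Its dimension is \((|\Omega|+o(1))r^d\). By
Cauchy--Schwarz, the moduli of the coefficients of \(F\in V_r(\Omega)\) sum to
at most \(C\norm F_Q\). In particular, \(\norm F_\infty\leq C\norm F_Q\). For
\(J\subset J(Q)\), define
\[
 S_J:V_r(\Omega)\to\C^J,\qquad S_JF:=(F(x_j))_{j\in J}.
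\]
Its norm is at most \(Cr^{d/2}\). We write \(\rank_sS_J\) for the number of its
singular values that are at least \(s\).

\begin{lemma}[Sublevel sets]\label{lem:sublevel}
Let \(\cB\subset\R^n\) be a convex body, \(x_*\in\cB\), and \(G\geq1\). Let
\(F\) be entire on \(\C^n\), with \(|F(x_*)|\geq e^{-G}\) and
\(|F(x_*+\zeta(x-x_*))|\leq e^G\) for all \(x\in\cB\) and complex
\(|\zeta|\leq4\). Then, with an absolute constant \(C\),
\[
 |\{x\in\cB:|F(x)|\leq e^{-\tau}\}|\leq Cn\,e^{-\tau/(3G)}|\cB|,
 \qquad\tau>0.
\]
\end{lemma}

\begin{proof}
We use \cite[Lem.~1]{kovrijkine}: if \(\phi\) is analytic for \(|\zeta|<5\),
\(|\phi(0)|\geq1\), and \(M=\max_{|\zeta|\leq4}|\phi|\), then
\[
 \sup_{[0,1]}|\phi|\leq(C/|E|)^{\log_2M}\sup_E|\phi|
\]
for every \(E\subset[0,1]\) of positive measure. Apply this to \(e^GF\) on a
segment from \(x_*\) to the boundary of \(\cB\). Since \(\log_2M\leq3G\), the
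sublevel set occupies a proportion at most \(Ce^{-\tau/(3G)}\) of the segment.
In polar coordinates about \(x_*\), the normalized radial density on each
segment is \(n\zeta^{n-1}\leq n\). Integrating over directions proves the claim.
\end{proof}

\begin{lemma}[Band-limited window]\label{lem:window}
Fix \(\theta>0\) and put \(m:=\lfloor\theta r/4\rfloor\). There is a function
\(0\leq w\leq1\) on \(\R^d\), with Fourier transform supported in
\([-\theta,\theta]^d\), such that
\[
 w(x)\leq e^{-2m}\Bigl(\frac r{4\norm x_\infty}\Bigr)^{2m}
 \quad(\norm x_\infty\geq r/4),\qquad
 w(x)\geq e^{-100m|x|^2/r^2}\quad(|x|\leq r/20).
\]
\end{lemma}

\begin{proof}
Take \(w(x)=\prod_{l=1}^d\sinc(\pi\theta x^{(l)}/m)^{2m}\), where
\(x^{(l)}\) are the coordinates of \(x\) and \(\sinc u=(\sin u)/u\). The upper
bound follows from \(|\sinc u|\leq1/|u|\) and \(\pi>e\). The lower bound
follows from \(m\geq\theta r/5\) and \(\sinc u\geq e^{-u^2/5}\) for
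\(|u|\leq1\).
\end{proof}

We will often use that \(m\asymp r\), whereas \(\log(1/s)=o(r)\).

\begin{lemma}[Numerical rank]\label{lem:rank}
Fix a spectrum \(\Omega\) and \(\kappa>0\). Let \(J\subset J(Q)\) be
deterministic, and let \(n(Q')\) count the \(j\in J\) with \(y_j\in Q'\). It is
likely that
\[
 \rank_sS_J\geq\Sigma-\kappa r^d,\qquad
 \Sigma:=\sum_{Q'}\min\{n(Q'),|\Omega|a^d\}.
\]
\end{lemma}

\begin{proof}
\emph{One configuration with a large minor.}
Let \(M=\dim V_r(\Omega)\). Take auxiliary independent uniform points
\(z_1,\ldots,z_M\in Q\), and put
\[
 \Delta:=\det(e^{2\pi i\xi\cdot z_l})_{l\leq M,\ \xi\in\Omega\cap r^{-1}\Z^d}.
\]
This is a nonzero Laurent polynomial with integer coefficients in \(Md\)
independent variables, each uniform on the unit circle. Jensen's formula,
applied one variable at a time, gives Mahler's bound \(\E\log|\Delta|\geq0\).
Hadamard's inequality gives \(|\Delta|\leq M^{M/2}\). By Markov's inequality,
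\(|\Delta|\geq M^{-M/2}\) with probability at least \(1/2\).

The numbers of the \(z_l\) in the subcubes differ from their means by
\(O(r^da^{-d/2})\) in expected total absolute value. We can therefore fix a
realization with \(|\Delta|\geq M^{-M/2}\) for which this total is \(o(r^d)\).
Then there is \(J_0\subset J\), with \(|J_0|\geq\Sigma-o(r^d)\), whose centers
\(y_j\) can be matched to distinct auxiliary points in the same subcubes. We
relabel the matched points as \(z_j\), \(j\in J_0\).

Expand \(\Delta\) by Laplace's formula along the matched rows. There are at most
\(2^M\) terms, and the complementary minors are at most \(M^{M/2}\). Hence some
set \(\Xi\) of \(|J_0|\) frequencies gives a minor
\[
 F(\mathbf x):=\det(e^{2\pi i\xi\cdot x_j})_{j\in J_0,\ \xi\in\Xi},
 \qquad |F(\mathbf z)|\geq(2M)^{-M}.
\]
For complex arguments,
\(|F(\mathbf x)|\leq M^{M/2}\exp(C\sum_j|\operatorname{Im}x_j|)\).

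\emph{Transfer to the random configuration.}
Let \(\cB=\prod_{j\in J_0}(y_j+[-\delta,\delta]^d)\). Apply
Lemma~\ref{lem:sublevel} on \([0,1]\) to
\(\zeta\mapsto F(\mathbf y+\zeta(\mathbf z-\mathbf y))\), with \(x_*=1\) and
\(G=Cr^da_0\). The interval \([0,\delta/a]\) has length at least \(c/r\) and is
mapped into \(\cB\). So some \(\mathbf x_*\in\cB\) satisfies
\(|F(\mathbf x_*)|\geq\exp(-Cr^da_0\log r)\).

Now apply the lemma on \(\cB\), which has dimension \(O(r^d)\), with
\(G=Cr^da_0\log r\). The random configuration \((x_j)_{j\in J_0}\) is uniform on
\(\cB\). With probability at least \(1-1/r\), it therefore satisfies
\[
 |F(\mathbf x)|\geq\exp(-Cr^da_0\log^2r).
\]
On this event, consider the square submatrix of \(S_J\) with entries
\(r^{-d/2}e^{2\pi i\xi\cdot x_j}\), \(j\in J_0\), \(\xi\in\Xi\). Its singular
values are at most \(Cr^{d/2}\), and their product is at least
\(\exp(-Cr^da_0\log^2r)\). The number of them below \(s\) is thus at most
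\(Cr^da_0\Lambda^{-2/3}\log^2r=o(r^d)\). Singular values do not decrease when
rows or columns are added. Hence \(\E\rank_sS_J\geq\Sigma-o(r^d)\).

\emph{Concentration.}
Changing one point changes one row of \(S_J\), and so changes \(\rank_sS_J\) by
at most one. The bounded differences inequality \cite{mcdiarmid} bounds the
failure probability by \(e^{-cr^d}\). Since \(d\geq2\), we have
\(r^d\geq\Lambda^{5/3}\), and the event is likely.
\end{proof}

\subsection{Proof of the sampling statement}\label{sec:proof-sampling}

Lemma~\ref{lem:rank} leaves a space of small dimension that the samples may
miss. The next lemma controls this space with reserve points. Put
\(\cA_Q:=\{x:r/40<|x-x_Q|\leq r/20\}\).

\begin{lemma}[Small samples force small values]\label{lem:small-values}
Fix a spectrum \(\Omega_1\) with \(|\Omega_1|<D_-\). There are \(\kappa,c>0\)
such that the following is likely for each local cube \(Q\). Whenever
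\(F\in V_r(\Omega_1)\) and \(\eta>0\) satisfy \(|F(x_j)|\leq\eta\) for all but
at most \(2\kappa r^d\) indices \(j\in J(Q)\), we have
\[
 |\{x\in\cA_Q:|F(x)|\leq r^{2d}\eta/s\}|\geq cr^d .
\]
\end{lemma}

\begin{proof}
Let \(J_1\) consist of \(\lceil|\Omega_1|a^d\rceil\) indices from each subcube.
Let \(J_2\) consist of the other indices for which the support of \(x_j\) lies
in \(\cA_Q\). By (R2) and \(a_0=o(r)\), we have \(|J_2|\geq c_1r^d\), where
\(c_1\) does not depend on \(\kappa\).

Let \(S^\dagger\) be the pseudoinverse of \(S_{J_1}\) formed from the singular
values that are at least \(s\), so that \(\norm{S^\dagger}\leq1/s\). Let \(W\)
be the range of \(I-S^\dagger S_{J_1}\). By Lemma~\ref{lem:rank}, it is likely
that \(\dim W\leq2\kappa r^d\). For \(O\subset J(Q)\) and \(T\subset J_2\),
each with at most \(4\kappa r^d\) elements, define
\[
 W_O:=W+S^\dagger\C^{O\cap J_1},\qquad
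 E_{O,T}:=\Bigl\{x\in\cA_Q:|g(x)|\leq\sum_{j\in T}|g(x_j)|
 \text{ for all }g\in W_O\Bigr\}.
\]
The set \(E_{O,T}\) depends only on the points indexed by \(J_1\cup T\). For
small \(\kappa\), at least half of \(J_2\) lies outside \(O\cup T\).
Conditioning on the points in \(J_1\cup T\) and using \eqref{eq:amgm} gives
\[
 \Pr\Bigl(|E_{O,T}|\leq\frac{|J_2|}{4H}\ \text{ and }\
 x_j\in E_{O,T}\text{ for all }j\in J_2\setminus O\Bigr)\leq2^{-|J_2|/2}.
\]
There are at most \(\exp(C\kappa\log(1/\kappa)r^d)\) pairs \((O,T)\). For small
\(\kappa\), it is therefore likely that none of these events occurs.

Assume both likely events. Given \(F\), let \(O\) be its set of exceptional
indices, so that \(\dim W_O\leq4\kappa r^d\). Consider the evaluations at
\(x_j\), \(j\in J_2\setminus O\), as functionals on \(W_O\). Choose among them
a basis of their span that has maximal volume, and let \(T\) index it. By
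Cramer's rule, each of the functionals is a combination of this basis with
coefficients of modulus at most one. Hence \(x_j\in E_{O,T}\) for all
\(j\in J_2\setminus O\). It follows that \(|E_{O,T}|>c_1r^d/(4H)\).

Let \(v\) be the vector \(S_{J_1}F\) with its entries in \(O\) replaced by
zero. Then \(g:=F-S^\dagger v\) belongs to \(W_O\), and
\(\norm{F-g}_\infty\leq Cr^{d/2}\eta/s\). Since \(T\cap O=\emptyset\), we have
\(|g(x_j)|\leq Cr^{d/2}\eta/s\) for \(j\in T\). On \(E_{O,T}\), this gives
\(|F|\leq Cr^{3d/2}\eta/s\leq r^{2d}\eta/s\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}(i)]
Choose \(\theta>0\) and a spectrum
\(\Omega_1\supset\Omega+[-2\theta,2\theta]^d\) with \(|\Omega_1|<D_-\). Put
\(\Omega':=\Omega+[-\theta,\theta]^d\). Assume the conclusion of
Lemma~\ref{lem:small-values} for all local cubes with sides \(2^ir_0\),
\(1\leq i\leq i_0\), where the constant \(i_0\) is chosen below. By the
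hypothesis on \(X'\), at most \(2\kappa r^d\) indices of each \(J(Q)\) are
omitted. We first prove that
\begin{equation}\label{eq:sup-sampling}
 \norm f_\infty\leq\exp(\theta2^{i_0}r_0)\max_{X'}|f|,\qquad f\in V(\Omega').
\end{equation}

Suppose that \eqref{eq:sup-sampling} fails for some \(f\) with
\(\norm f_\infty=|f(x_*)|=1\). Choose a net point \(x_Q\) within distance one of
\(x_*\). For \(r=2^ir_0\), let \(F\) be the \(r\Z^d\)-periodization of
\(f\,w(\cdot-x_Q)\). Then \(F\in V_r(\Omega_1)\). By Lemma~\ref{lem:window},
\[
 |F(x)-f(x)w(x-x_Q)|\leq Ce^{-2m}\qquad\text{if }\norm{x-x_Q}_\infty\leq3r/4 .
\]
By \eqref{eq:inside}, \(|F(x_j)|\leq Ce^{-2m}\) at all retained points with
\(j\in J(Q)\). On \(\cA_Q\) we have \(w(\cdot-x_Q)\geq e^{-m/4}\).
Lemma~\ref{lem:small-values} therefore shows that \(|f|\leq e^{-m/2}\) on a
subset of \(\cA_Q\) of measure at least \(cr^d\). The annuli for different
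\(i\) are disjoint, and \(m\asymp r\). Thus
\begin{equation}\label{eq:log-lower}
 \int_{|x-x_*|\geq1}\frac{\log(1/|f(x)|)}{|x-x_*|^{d+1}}\dd x\geq c\,i_0,
\end{equation}
where \(c\) does not depend on \(i_0\).

For a unit vector \(e\), the function \(g(\zeta)=f(x_*+\zeta e)\) has
exponential type at most some \(\sigma=\sigma(\Omega')\), and it is bounded by
one on \(\R\). Put \(y=1/(3\sigma)\). Bernstein's inequality gives
\(|g(iy)|\geq2-e^{1/3}\geq1/2\). The Poisson inequality for such functions
\cite[Ch.~6]{boas} states that
\[
 \log|g(iy)|\leq\sigma y+\frac y\pi\int_\R\frac{\log|g(u)|}{u^2+y^2}\dd u .
\]
Hence \(\int_1^\infty u^{-2}\log(1/|g(u)|)\dd u\leq C\). Integrating over \(e\)
bounds the left side of \eqref{eq:log-lower} by a constant independent of
\(i_0\). For large \(i_0\) this is a contradiction, which proves
\eqref{eq:sup-sampling}.

To pass to \(L^2\), let \(w_1\) be the Dirichlet kernel with frequencies
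\([-\theta,\theta]^d\cap L^{-1}\Z^d\), normalized by \(w_1(0)=1\). The integral
of \(|w_1|^2\) over a period is \(O(1)\). For \(u\in V(\Omega)\), applying
\eqref{eq:sup-sampling} to \(u\,w_1(\cdot-x)\) gives
\[
 |u(x)|^2\leq e^{Cr_0}\sum_{x_j\in X'}|u(x_j)|^2|w_1(x_j-x)|^2 .
\]
Integration over a period proves \eqref{eq:S}.
\end{proof}

\subsection{Proof of the interpolation statement}\label{sec:proof-interpolation}

By duality, we must exclude approximate linear dependencies among the
evaluations on \(V(\Omega)\). The next lemma will exclude those with small
support.

For an integer \(n\geq1\), put \(\tau(n):=r^{1/2}n^{1/(2d)}\) and
\(\nu:=\lceil(2n)^{1/d}\rceil\). Let \(Z\subset J(Q)\) have at most \(2n\)
elements. Since \((\nu+1)^d>2n\), there is a trigonometric polynomial
\(g_{n,Z}\), with frequencies in \(r^{-1}\{0,\ldots,\nu\}^d\), such that
\[
 \norm{g_{n,Z}}_\infty=1,\qquad g_{n,Z}(x_j)=0\quad(j\in Z).
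\]
We choose it as a measurable function of \((x_j)_{j\in Z}\).

\begin{lemma}[Few points lie near a low-degree zero set]\label{lem:sparse}
Fix \(0<c_2\leq1\). For every sufficiently small \(\gamma_0>0\), the following
is likely for each local cube \(Q\). For all integers
\(r/\log^2r\leq n\leq\gamma_0r^d\) and all disjoint \(T,Z\subset J(Q)\) with
\(|T|=\lceil c_2n\rceil\) and \(|Z|\leq2n\),
\[
 \max_{j\in T}|g_{n,Z}(x_j)|>e^{-\tau(n)/2}.
\]
\end{lemma}

\begin{proof}
Put \(\gamma=n/r^d\). Let \(\cB\) be the cube of side \(2r\) centered at
\(x_Q\). By periodicity, it contains a maximum point of \(|g_{n,Z}|\). Moreover,
\(|g_{n,Z}(x+iy)|\leq\exp(2\pi\nu\norm y_1/r)\). So Lemma~\ref{lem:sublevel}
applies with \(G=C\nu\). Since \(\tau(n)/\nu\gtrsim\gamma^{-1/(2d)}\),
\[
 |\{x\in\cB:|g_{n,Z}(x)|\leq e^{-\tau(n)/2}\}|
 \leq Cr^d\exp(-c\gamma^{-1/(2d)}).
\]
Condition on the points in \(Z\) and apply \eqref{eq:amgm}. There are at most
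\((C/\gamma)^{3n}\) pairs \((T,Z)\). If \(\gamma_0\) is small, the failure
probability for a given \(n\) is therefore at most
\[
 (C/\gamma)^{3n}\bigl[C\gamma^{-1}\exp(-c\gamma^{-1/(2d)})\bigr]^{c_2n}
 \leq\exp(-c'n\gamma^{-1/(2d)}).
\]
Since \(d\geq2\) and \(r\geq\Lambda^{5/6}\),
\[
 n\gamma^{-1/(2d)}=r^{1/2}n^{1-1/(2d)}\geq\frac{r^{5/4}}{\log^2r}
 \geq\Lambda^{1.01}.
\]
Summing over \(n\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}(ii)]
Choose \(\theta>0\) and a finite union of cubes \(\Omega_0\) with
\(|\Omega_0|>D_+\) and \(\Omega_0+[-3\theta,3\theta]^d\subset\Omega\). Put
\(\Omega':=\Omega_0+[-2\theta,2\theta]^d\).

\emph{Cardinal functions on sparse sets.}
Fix a Schwartz function \(\phi\) with \(\phi(0)=1\) whose Fourier transform is
nonnegative and supported in \([-\theta,\theta]^d\). There is \(R_0\) such that,
on any \(R_0\)-separated set \(\{x_j\}_{j\in T}\), the matrix
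\((\phi(x_i-x_j))\) has off-diagonal absolute row and column sums at most
\(1/2\). Inverting it gives combinations \(\phi_i\) of translates of \(\phi\)
with
\begin{equation}\label{eq:cardinal}
 \phi_i(x_j)=\mathbf 1_{\{i=j\}}\quad(i,j\in T),\qquad
 \norm{\phi_i}_\infty\leq\norm{\widehat\phi_i}_{L^1}\leq2 .
\end{equation}
By packing, there is \(c_2=c_2(d,q,\theta)\in(0,1]\) such that any \(n\) points
that are \(q\)-separated contain \(\lceil c_2n\rceil\) points that are
\(R_0\)-separated.

Take \(r=r_0\) and a small constant \(\gamma_0\). By (R2) and
Lemmas~\ref{lem:rank} and~\ref{lem:sparse}, we may assume that every local cube
of side \(r\) satisfies the conclusion of Lemma~\ref{lem:sparse}, and that on
\(V_r(\Omega_0)\),
\begin{equation}\label{eq:row-rank}
 \rank_sS_{J(Q)}\geq|J(Q)|-c_2\gamma_0r^d .
\end{equation}
The rest of the proof is deterministic. For \(\alpha\) supported on \(X'\), put
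\[
 \norm\alpha_\Omega^2:=L^{-d}\sum_{\xi\in\Omega\cap L^{-1}\Z^d}
 \Bigl|\sum_{j=1}^N\alpha_je^{2\pi i\xi\cdot x_j}\Bigr|^2 .
\]
This is the squared norm of the functional \(u\mapsto\sum_j\alpha_ju(x_j)\) on
\(V(\Omega)\). We claim that
\begin{equation}\label{eq:sup-interpolation}
 \norm\alpha_\infty\leq e^{2m}\norm\alpha_{\Omega'} .
\end{equation}

\emph{Localization.}
Suppose that \(\norm\alpha_\infty=|\alpha_{j_*}|=1\) and
\(\norm\alpha_{\Omega'}<e^{-2m}\). Choose a net point \(x_Q\) within distance
one of \(x_{j_*}\), and put \(b_j:=\alpha_jw(x_j-x_Q)\) for \(j\in J(Q)\). Then
\(|b_{j_*}|\geq1/2\).

Let \(\xi\in\Omega_0+[-\theta,\theta]^d\). The \(L\Z^d\)-periodization of
\(w(x-x_Q)e^{2\pi i\xi\cdot x}\) lies in \(V(\Omega')\) and has norm
\(O(r^{d/2})\). Test \(\alpha\) against it. By \eqref{eq:inside},
Lemma~\ref{lem:window}, and separation, the points outside \(J(Q)\) contribute
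\(O(r^de^{-2m})\). Hence
\begin{equation}\label{eq:gap}
 \Bigl|\sum_{j\in J(Q)}b_je^{2\pi i\xi\cdot x_j}\Bigr|\leq e^{-3m/2},
 \qquad\xi\in\Omega_0+[-\theta,\theta]^d .
\end{equation}
For functions \(\phi_i\) as in \eqref{eq:cardinal}, it follows that
\begin{equation}\label{eq:amplified}
 \Bigl|\sum_{j\in J(Q)}b_j\phi_i(x_j)F(x_j)\Bigr|\leq Ce^{-3m/2}\norm F_Q,
 \qquad F\in V_r(\Omega_0),\quad i\in T.
\end{equation}
Define \(Z_\lambda:=\{j:|b_j|\geq e^{-\lambda}\}\) and
\(n(\lambda):=|Z_\lambda|\). The points indexed by \(Z_\lambda\) belong to
\(X'\), so they are \(q\)-separated.

\emph{The support is not large.}
Choose an \(R_0\)-separated \(T\subset Z_m\) with \(|T|\geq c_2n(m)\). The
vectors \((b_j\phi_i(x_j)/b_i)_{j\in J(Q)}\), \(i\in T\), restrict to the
standard basis on \(T\). By \eqref{eq:amplified}, every nonzero \(v\) in their
span satisfies
\[
 \norm{S_{J(Q)}^{\top}v}\leq Cr^{d/2}e^{-m/2}\norm v<s\norm v .
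\]
Hence \(\rank_sS_{J(Q)}\leq|J(Q)|-|T|\). Comparison with \eqref{eq:row-rank}
gives
\begin{equation}\label{eq:not-large}
 n(m)\leq\gamma_0r^d .
\end{equation}

\emph{The support is not very small.}
Suppose that \(n:=n(m/2)<r/\log^2r\). For
\(j\in Z_{m/2}\setminus\{j_*\}\), let \(\xi_j\) be the vector of length
\((4\sqrt d\,r)^{-1}\) in the direction of \(x_{j_*}-x_j\). Fix
\(\xi_0\in\Omega_0\) and put
\[
 P(x):=e^{2\pi i\xi_0\cdot x}\prod_{j\in Z_{m/2}\setminus\{j_*\}}
 \bigl(1-e^{2\pi i\xi_j\cdot(x-x_j)}\bigr).
\]
Its frequencies lie in \(\Omega_0+[-\theta,\theta]^d\), and the moduli of its
coefficients sum to at most \(2^n\). It vanishes at the points of
\(Z_{m/2}\setminus\{j_*\}\). Separation and \eqref{eq:inside} give
\(c/r\leq\xi_j\cdot(x_{j_*}-x_j)\leq3/8\), so \(|P(x_{j_*})|\geq(c/r)^n\). Now
\eqref{eq:gap} yields
\[
 \tfrac12(c/r)^n\leq2^n\bigl(e^{-3m/2}+Cr^de^{-m/2}\bigr).
\]
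This is impossible, because \(n\log r=o(m)\). Therefore
\begin{equation}\label{eq:not-small}
 n(m/2)\geq r/\log^2r .
\end{equation}

\emph{The remaining range.}
Put \(\lambda_0=m/2\) and \(\lambda_{k+1}=\lambda_k+\tau(n(\lambda_k))\). Stop
at the first \(k\) with \(n(\lambda_{k+1})\leq2n(\lambda_k)\). Before this
happens, the increments grow geometrically. So if \(\lambda_k\leq m\), then
\eqref{eq:not-large} gives
\[
 \lambda_{k+1}\leq m/2+C\tau(n(m))\leq m/2+C\gamma_0^{1/(2d)}r\leq m,
\]
provided that \(\gamma_0\) is small. The procedure stops because \(n(\cdot)\) is
bounded. We obtain a level \(\lambda\) such that, with \(n=n(\lambda)\) and
\(\tau=\tau(n)\),
\[
 \lambda+\tau\leq m,\qquad n(\lambda+\tau)\leq2n,\qquad
 r/\log^2r\leq n\leq\gamma_0r^d .
\]
Choose an \(R_0\)-separated \(T\subset Z_\lambda\) with
\(|T|=\lceil c_2n\rceil\), and put \(Z:=Z_{\lambda+\tau}\setminus T\). Since
\(\Omega_0\) contains a cube and \(\gamma_0\) is small, a modulation \(F\) of
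\(g_{n,Z}\) belongs to \(V_r(\Omega_0)\). It satisfies
\(\norm F_Q\leq r^{d/2}\).

Insert \(F\) into \eqref{eq:amplified}. The terms with \(j\in Z\) or
\(j\in T\setminus\{i\}\) vanish. Each term with \(j\notin Z_{\lambda+\tau}\) has
modulus at most \(2e^{-\lambda-\tau}\). Since \(|b_i|\geq e^{-\lambda}\),
\[
 |g_{n,Z}(x_i)|\leq Cr^de^{-\tau}\leq e^{-\tau/2}\qquad\text{for all }i\in T .
\]
This contradicts Lemma~\ref{lem:sparse} and proves
\eqref{eq:sup-interpolation}.

\emph{Passage to \(\ell^2\).}
Let \(w_1\) be the normalized Dirichlet kernel used in part (i), with the
present \(\theta\). Put \(\alpha^x_j:=\alpha_jw_1(x_j-x)\). We have
\(|w_1|\geq1/2\) on a ball of fixed radius, and \(X'\) is separated. Integrating
over a period, we obtain
\[
 \sum_j|\alpha_j|^2\lesssim\int\norm{\alpha^x}_\infty^2\dd x
 \leq e^{4m}\int\norm{\alpha^x}_{\Omega'}^2\dd x
 \lesssim e^{4m}\norm\alpha_\Omega^2 .
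\]
The last step is Parseval's identity in \(x\), together with
\(\Omega'+[-\theta,\theta]^d\subset\Omega\). The adjoint of the sampling map
\(V(\Omega)\to\C^{X'}\) is thus bounded below by \(ce^{-2m}\). The sampling map
therefore has a right inverse of norm at most \(Ce^{2m}\), which is
\eqref{eq:I}.
\end{proof}

\subsection{Proof of the error law}\label{sec:proof-kernel}

We return to the unit torus. On a \(qh\)-separated set \(X\), the trace estimate
of \cite[Lem.~4.1]{sanzalonso} reads
\begin{equation}\label{eq:trace}
 \norm{u|_X}_N^2\lesssim\sum_k(1+h|k|)^{2\beta}|\widehat u_k|^2 .
\end{equation}
It is stated there for quasi-uniform designs, and it applies here after \(X\) is
enlarged to a maximal \(qh\)-separated set.

Suppose that \(K\asymp h^{-1}\) and \(t_\rho(K)\geq1\). The function
\(y^{2\beta}e^{-t(y^p-1)}\) is bounded on \(y,t\geq1\). So \eqref{eq:trace}
gives
\begin{equation}\label{eq:high}
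 \norm u_2+\norm{u|_X}_N\lesssim e^{-t_\rho(K)/2}\norm u_\rho
 \qquad\text{if }\widehat u_k=0\text{ for }|k|<K .
\end{equation}

\begin{lemma}[Error in terms of two bandwidths]\label{lem:deterministic}
Let \(X\) be \(qh\)-separated, let \(K\asymp h^{-1}\), and let
\(\Gamma,B\geq1\). Assume that \eqref{eq:S} holds on \(X\), with constant
\(B\), for trigonometric polynomials with frequencies \(|k|<K\). Assume that
\eqref{eq:I} holds on \(X\), with constant \(B\), using frequencies
\(|k|\leq\Gamma K\). If \(h,\rho\leq\ell\) and \(t:=t_\rho(K)\geq1\), then
\[
 \cE(\rho,X)\lesssim B^2A\bigl[e^{-t}+(h/\ell)^\beta e^{(\Gamma^p-1)t/2}\bigr].
\]
\end{lemma}

\begin{proof}
Write \(\cI=\cI_{\rho,X}\). If \(u\) vanishes on \(X\), its parts below and
above frequency \(K\) have opposite samples. By \eqref{eq:S} and
\eqref{eq:high},
\begin{equation}\label{eq:null}
 \norm u_2\lesssim Be^{-t/2}\norm u_\rho\qquad\text{whenever }u|_X=0 .
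\end{equation}
Split \(f=f_0+f_1\), where \(f_0\) contains the frequencies \(|k|<K\).

Write \(f_0=\cT_\rho v\) and \(e=f_0-\cI f_0\). Orthogonality gives
\(\norm e_\rho^2=\langle f_0,e\rangle_\rho=\langle v,e\rangle_{L^2}\). With
\eqref{eq:null}, this yields \(\norm e_2\lesssim B^2e^{-t}\norm v_2\). Also,
\[
 \norm v_2\lesssim A\max_{0\leq y\leq K}e^{t_\rho(y)}\max\{1,\ell y\}^{-\beta}
 \lesssim A\bigl[1+e^t(h/\ell)^\beta\bigr].
\]
Indeed, the expression being maximized is \(O(1)\) for \(y\leq1/\ell\), because
\(\rho\leq\ell\). For \(y\geq1/\ell\), its logarithm is convex in \(\log y\), so
its maximum is attained at an endpoint.

By \eqref{eq:trace},
\(\norm{f_1}_2+\norm{f_1|_X}_N\lesssim A(h/\ell)^\beta\). Use \eqref{eq:I} to
find \(u\), with frequencies \(|k|\leq\Gamma K\), such that \(u|_X=f_1|_X\) and
\(\norm u_2\lesssim BA(h/\ell)^\beta\). Then \(\cI f_1=\cI u\). By
\eqref{eq:null},
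\[
 \norm{u-\cI u}_2\lesssim Be^{-t/2}\norm u_\rho
 \leq Be^{(\Gamma^p-1)t/2}\norm u_2 .
\]
The decomposition \(f-\cI f=e+(f_1-u)+(u-\cI u)\) completes the proof.
\end{proof}

\begin{lemma}[The two designs are regular]\label{lem:designs}
Fix \(d\geq2\) and \(\eta,\kappa\in(0,1)\), and let \(N\) be large. The design
\textup{(J)} is regular with parameters \((1-\eta,1+\eta,(2\delta)^{-d})\).
Outside an event of probability \(N^{-2}\), the law of a uniform sample is a
mixture of regular designs with parameters \((1-\eta,1+\eta,2)\). If
\(q\leq q_0(d,\kappa)\), then with probability at least \(1-N^{-2}\), the rule
in \textup{(U)} removes at most \(\kappa a_0^d\) points from each cube of side
\(a_0h\).
\end{lemma}

\begin{proof}
The first assertion follows by counting grid points. For the second, divide
\(\T^d\) into equal cubic cells of side \(bh\), where \(b\asymp\Lambda^{0.55}\).
Since \(b^d\gtrsim\Lambda^{1.1}\), Chernoff's bound shows that, with
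probability at least \(1-N^{-3}\), every cell contains between
\((1-\eta/2)b^d\) and \((1+\eta/2)b^d\) points. Conditionally on their cells,
the points are independent and uniform in those cells. On the preceding event,
(R1) holds with \(H=2\), and (R2) holds because \(b=o(a_0)\).

For the last assertion, reveal the points in order. As long as no cell contains
more than \(2b^d\) points, the next point falls in a given cell and is removed
with conditional probability at most \(C_dq^db^d/N\). Up to that time, the
number removed from the cell is dominated by a binomial variable with mean
\(C_dq^db^d\). For small \(q\), this variable exceeds \(\kappa b^d/2\) with
probability at most \(e^{-c\kappa b^d}\). Take a union bound over the cells, and
note that a cube of side \(a_0h\) meets at most \(2(a_0/b)^d\) of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let \(R=hK_N\) be the radius of the ball of volume one. Choose \(\mu>1\) with
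\(C_0(\mu^{2p}-1)\leq\varepsilon/2\). Define
\[
 \Omega_-:=\{|\xi|<R/\mu\},\qquad\Omega_+:=\{R'\leq|\xi|\leq\mu R\},
\]
where \(R'>0\) is so small that \(|\Omega_+|>1\). Choose \(\eta\) with
\(|\Omega_-|<1-\eta\) and \(|\Omega_+|>1+\eta\). For (U), take \(\kappa\) from
Theorem~\ref{thm:density}(i) and then \(q_0\) from Lemma~\ref{lem:designs}.
Design (U) is \(qh\)-separated, and design (J) is \((1-2\delta)h\)-separated. In
both cases, with probability at least \(1-N^{-1}\), \eqref{eq:S} holds on \(X\)
for \(\Omega_-\) and \eqref{eq:I} holds on \(X\) for \(\Omega_+\).

\emph{Upper bound.}
Put \(t_0=t_\rho(K_N)\). We may assume that \(\mu^p\leq2\). Apply
Lemma~\ref{lem:deterministic} with \(K=K_N/\mu\) and \(\Gamma=\mu^2\), so that
\(t=\mu^{-p}t_0\geq1\). Since \(t_0\leq C_0\log N\), both \(e^{t_0-t}\) and
\(e^{(\Gamma^p-1)t/2}\) are at most \(N^{\varepsilon/2}\). As \(B_N=N^{o(1)}\),
the upper bound in \eqref{eq:kernel-law} follows.

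\emph{Lower bound.}
Any set of at most \(N\) points misses a ball of radius \(ch\). As in
\cite[Lem.~4.5]{sanzalonso}, a scaled smooth bump in this ball belongs to
\(\cF_\beta(A,\ell)\) and has \(L^2\) norm \(\gtrsim A(h/\ell)^\beta\). Its
samples vanish, so \(\cE(\rho,X)\gtrsim A(h/\ell)^\beta\). The same pair of
targets, the bump and its negative, gives this bound for every method.

For the kernel term, use \eqref{eq:I} to find \(u\in V(\Omega_+)\) with \(u=1\)
on \(X\) and \(\norm u_2\leq B_N\). Since \(0\notin\Omega_+\), the function
\(1-u\) has mean one. It vanishes on \(X\), so \(\psi:=\cT_\rho^{-1}(1-u)\) is
\(L^2\)-orthogonal to every translate \(\Phi_\rho(\cdot-x)\), \(x\in X\).
Therefore
\[
 1=\langle1-\cI_{\rho,X}1,\psi\rangle_{L^2}
 \leq(1+B_N)\,e^{\mu^pt_0}\norm{1-\cI_{\rho,X}1}_2 .
\]
The constant function \(A\) belongs to the target class, and
\(e^{(\mu^p-1)t_0}\leq N^{\varepsilon/2}\). This proves the lower bound.
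\end{proof}

\subsection{Proof of the worst-case theorem}\label{sec:proof-adversarial}

The lower bound uses a perturbation on which a wave of frequency \(n/2\) has
small checkerboard samples. On the grid, the checkerboard requires frequency
\(\sqrt d\,n/2\). A long kernel prefers the lower frequency, even at a large
amplitude.

\begin{proof}[Proof of Theorem~\ref{thm:adversarial}]
Put \(K=n/2\), \(\Gamma=\sqrt d\), \(t=t_\rho(K)\), and
\[
 t_*:=\frac{2\beta\log(\ell/h)}{1+\Gamma^p}.
\]
The asserted rate is \(Ae^{-t_*}\). For small \(h/\ell\), we have \(t_*\geq1\),
and the lengthscale with \(t=t_*\) is at most \(\ell\).

\emph{Upper bound.}
Let \(V\) be the span of the \(e_k\) with \(k\in(-n/2,n/2]^d\). Sampling on the
exact grid is an isometry from \(V\) onto \((\C^N,\norm\cdot_N)\). Following
\cite{duffineachus}, expand \(u\in V\) in a Taylor series about each grid point.
The samples on \(X\in\mathcal X_{n,\delta}\) then differ from those on the grid
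by at most \((e^{\pi d\delta}-1)\norm u_2\leq\frac12\norm u_2\). Hence sampling
on \(X\) is an isomorphism on \(V\), and its inverse has norm at most two.
Lemma~\ref{lem:deterministic} applies with \(B=2\). Taking \(t=t_*\) gives the
upper bound.

\emph{The design.}
Put \(\chi_j=(-1)^{j_1+\cdots+j_d}\), \(b=\frac12\sin(\pi\delta)\), and
\(\eta=C_1e^{-(\Gamma^p-1)t_*/2}\), where \(C_1\) is a large constant. For small
\(h/\ell\), we have \(\eta\leq b/4\). Define \(\delta_j\in[0,\delta]\) and the
design \(X\) by
\[
 \sin(\pi\delta_j)=b+\eta\chi_j,\qquad
 x_j=\bigl(j_1+(-1)^{j_1}\delta_j,\ j_2,\ldots,j_d\bigr)/n .
\]
Then \(\varphi(x):=\sin(\pi nx^{(1)})-b\) satisfies
\(\varphi|_X=\eta\chi\). Let \(g\) be the real part of the interpolant of
\(\chi\) in \(V\). Thus \(g|_X=\chi\), \(\norm g_2\leq2\), and \(g\) has
frequencies \(|k|\leq\Gamma K\).

\emph{Short kernels.}
Let \(t\leq t_*\). The function \(\psi=\varphi-\eta g\) vanishes on \(X\), and
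\[
 \Bigl|\int\psi\Bigr|\geq b/2,\qquad
 \norm\psi_\rho^2\lesssim e^{t_*}+\eta^2e^{\Gamma^pt_*}\lesssim e^{t_*}.
\]
The error \(e=1-\cI_{\rho,X}1\) is the projection of \(1\) onto the functions
vanishing on \(X\). Also, \(\langle u,1\rangle_\rho=\int u\) for every \(u\) of
finite norm. Hence
\[
 \norm e_2\geq\int e=\norm e_\rho^2
 \geq\frac{|\int\psi|^2}{\norm\psi_\rho^2}\gtrsim e^{-t_*}.
\]

\emph{Long kernels.}
Let \(t\geq t_*\), and put \(U=\cI_{\rho,X}g\). Since \(\varphi/\eta\) has the
same samples as \(g\), we have \(\norm U_\rho\lesssim e^{t/2}/\eta\). Split
\(U=U_0+U_1\), where \(U_0\) contains the frequencies \(|k|<\Gamma K\). By
\eqref{eq:high}, \(\norm{U_1|_X}_N\leq1/2\) if \(C_1\) is large. Consequently,
\begin{equation}\label{eq:checkerboard}
 \Bigl|N^{-1}\sum_j\chi_jU_0(x_j)\Bigr|\geq1/2 .
\end{equation}

Let \(x_j^\circ\) be the points obtained with \(\eta=0\). The sum
\(\sum_j\chi_je_k(x_j^\circ)\) factors over the coordinates. By periodicity with
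step \(2/n\), the \(l\)th factor vanishes unless \(k_l\in(n/2)\Z\). It also
vanishes when \(k_l=0\). So the sum is zero for \(|k|<\Gamma K\), and
\(\sum_j\chi_jU_0(x_j^\circ)=0\).

We have \(|x_j-x_j^\circ|\lesssim\eta/n\). Move the points along the segments
from \(x_j^\circ\) to \(x_j\), and apply \eqref{eq:trace} to \(\partial_1U_0\) on
each intermediate design. This bounds the left side of
\eqref{eq:checkerboard} by \(C\eta\norm{U_0}_2\). Hence
\(\norm U_2\gtrsim1/\eta\). The target \(cA(h/\ell)^\beta g\) belongs to
\(\cF_\beta(A,\ell)\). For small \(h/\ell\), its interpolation error is at least
\[
 cA(h/\ell)^\beta(\norm U_2-2)\gtrsim A(h/\ell)^\beta/\eta\asymp Ae^{-t_*}.
\]
The two cases cover every \(\rho>0\).
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Density and mesh ratio}
For Mat\'ern kernels, all quasi-uniform designs have the same error law. For the
Gaussian kernel, Theorem~\ref{thm:adversarial} shows that fine arithmetic
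structure can change the exponent. Independent jitter destroys this structure,
and the bounds of Theorem~\ref{thm:density} then depend on local density. The
density need not be constant. For a separated regular design,
Theorem~\ref{thm:density} and Lemma~\ref{lem:deterministic} give every order
below \(2\beta/(1+(D_+/D_-)^{p/d})\), up to the factor \(B_N^2\). We do not claim
that this order is sharp when \(D_+>D_-\).

\paragraph{Scope}
The results concern noiseless data on the torus, in exact arithmetic, with
\(d\geq2\). Theorem~\ref{thm:kernel} determines exponents; it does not give an
equivalence up to constants. Its sample-size threshold is not explicit and
depends on \(\varepsilon\), as does the removal threshold \(q_0\) in (U). It
does not cover lengthscales of larger order than \(h(\log N)^{1/p}\), or uniform
samples in which near-duplicates are kept. We have not optimized the exponent
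\(5/6\) in \(B_N\).

\paragraph{Main takeaway}
On the random periodic designs studied here, unregularized Gaussian
interpolation attains the minimax exponent up to an arbitrarily small loss. The
lengthscale at which it begins to do so is \eqref{eq:rho-star}.

\end{document}
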